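\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Smp}{\mathbb{S}^m_+}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Optimal designs for multivariate rational models]{Optimal designs for multivariate rational regression with a typical weight function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Papp showed that in univariate rational regression one semidefinite program yields a polynomial whose zeros contain the support of the optimal design. We extend this to any number of factors, and to every compact semialgebraic design space that is the closure of its interior, after the variance is multiplied by a random polynomial of high degree that is uniformly close to one. With probability tending to one, a sum-of-squares program whose order is linear in that degree is exact simultaneously for all optimality criteria and all regression functions of sufficiently lower degree. The order is optimal up to a constant factor. The computed polynomial has finitely many zeros in the design space, and almost surely at most $m(m+1)/2$ for a given model with $m$ parameters. Some perturbation is necessary: with two or more factors, no semidefinite constraint serves all criteria when the variance is constant, or close to constant together with its first seven derivatives.
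\end{abstract}

\maketitle

\section{Introduction}

We study optimal approximate designs for the linear model
\begin{equation}\label{eq:model}
y(t)=\sum_{i=1}^m\theta_if_i(t)+e(t),\qquad t\in\I\subset\R^n,
\end{equation}
with uncorrelated errors of variance $1/\omega(t)$. The $f_i$ and the weight $\omega$ are rational functions whose denominators do not vanish on $\I$. The design space $\I$ is a nonempty compact semialgebraic set that equals the closure of its interior. It may be disconnected, and its boundary may have corners and cusps.

For $n=1$, Papp \cite{Papp} proved that for every admissible semidefinite representable criterion, the support of the optimal design lies among the zeros of a polynomial $\pi$ computed by one semidefinite program. The constraint that makes $\pi$ nonnegative is the same for all criteria, and its size is proportional to the degree of $\pi$. He left open the multivariate case, and the question of how to keep $\pi$ from vanishing identically.

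Our main result, Theorem~\ref{thm:main}, gives the same conclusion for every $n$ and for most weight functions of high degree. We multiply the variance by $1+\eps W$, where $W$ is a random polynomial of degree $D$ in each variable, normalized so that $|W|\le1$ on $\I$ with high probability. For fixed $\eps$, a program of order $O(D)$ is then exact with probability tending to one. The exceptional event depends neither on the criterion nor on the regression functions.

Exact semidefinite descriptions of this kind extend from intervals to algebraic curves \cite{SchCurves}. In higher dimensions Scheiderer \cite{SchShadows} showed that cones of nonnegative polynomials are in general not semidefinite representable, which blocks Papp's argument. The closest work on designs is that of De Castro, Gamboa, Henrion, Hess and Lasserre \cite{DGHHL}. They use a hierarchy of sum-of-squares programs, prove that it converges in the limit, and give a test that detects exactness after a program has been solved.

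For an individual problem, exactness at some finite order follows when the optimal polynomial satisfies second-order conditions at its zeros \cite{Marshall,Nie,HNY}. It also follows on planar regions with smooth, transversally meeting boundary curves \cite{SchSurfaces}. These results do not bound the order. Its dependence on the conditioning of the zeros is studied in \cite{KS,BK}; see also the recent preprints \cite{Order} on the exact relaxation order and \cite{Average} on average-case degree bounds on the sphere. To our knowledge, no earlier result gives an order that is exact for all criteria at once on general multivariate design spaces. The difficulty is that the optimal polynomial moves through a continuum as the criterion varies, so that genericity for each single problem is not enough.

Sections~\ref{sec:criteria} and~\ref{sec:main} set up the program and state the main theorem, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:recover} bounds the number of zeros of $\pi$. Section~\ref{sec:sub} covers parameter subsystems and nonlinear models. Section~\ref{sec:negative} shows that the perturbation cannot be omitted. The longer proofs are in the appendices.

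\paragraph{Notation} The cone of positive semidefinite $m\times m$ matrices is $\Smp$, its order is $\succcurlyeq$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A set is \emph{semidefinite representable} if it is an affine image of the solution set of a linear matrix inequality. We scale the factors so that $\I\subseteq[-\frac12,\frac12]^n$, and put $Q=[-1,1]^n$. The letter $C$ denotes constants, possibly different at each occurrence, that depend only on $\I$ and the inequalities describing it. Standard facts on semialgebraic sets are taken from \cite{BCR}.

\section{Models, criteria, and their semidefinite representations}\label{sec:criteria}

Over a common denominator, $\omega ff^\T=A/s_0$. Only this form will matter.

\begin{definition}
A \emph{model} is a pair $(A,s_0)$, where $A$ is a polynomial matrix with values in $\Smp$ on $\I$, and $s_0$ is a polynomial with $\min_\I s_0=1$. We write $d\ge1$ for a bound on their degrees, and $R=\max_\I s_0$. For a polynomial $s$ that is positive on $\I$, the information matrix of a design $\xi$, that is, of a finitely supported probability measure on $\I$, is
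\[M(\xi)=\int A(t)/s(t)\,d\xi(t).\]
We assume that some design has a nonsingular information matrix.
\end{definition}

The choice $s=s_0$ gives \eqref{eq:model}. Any other $s$ multiplies the variance by $s/s_0$. Homoscedastic polynomial models have $R=1$.

\begin{definition}
A \emph{criterion} is a concave, upper semicontinuous function $\Phi\colon\Smp\to\R\cup\{-\infty\}$ that is nondecreasing with respect to $\succcurlyeq$, is finite on positive definite matrices, and has a semidefinite representable hypograph.
\end{definition}

The criterion enters our program through the set of its affine majorants,
\[\NN=\{(N,z)\colon \Phi(M)\le z+\langle N,M\rangle\ \text{ for all }M\in\Smp\}.\]
Monotonicity forces $N\succcurlyeq0$. The set $\NN$ is semidefinite representable, because dual cones and polars of such sets are \cite{GN}. In \cite{Papp} the majorants are parametrized by the multipliers of a representation of $\Phi$.

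The design space is a finite union of nonempty \emph{pieces}
\[X=\{t\in Q\colon g_1(t)\ge0,\dots,g_J(t)\ge0\},\]
where the $g_j$ are nonzero polynomials, scaled so that $|g_j|\le\frac12$ on $Q$. Let $T_r(X)$ consist of the sums of terms $\sigma g$ of degree at most $r$, where $\sigma$ is a sum of squares and $g$ is a product of some of $g_1,\dots,g_J,1-t_1^2,\dots,1-t_n^2$. Then $T_r(X)T_{r'}(X)\subseteq T_{r+r'}(X)$. Let $T_r$ be the intersection of the cones $T_r(X)$ over all pieces. Its elements are nonnegative on $\I$, and it is represented by at most $C$ semidefinite blocks of size $O(r^n)$.

\section{Optimal designs from a single semidefinite program}\label{sec:main}

The multivariate counterpart of Papp's program is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\operatorname*{minimize}_{y,\,z,\,N,\,\pi}\quad& y\\
\text{subject to}\quad&(N,z)\in\NN,\\
&\pi=(y-z)s-\langle N,A\rangle,\\
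&\pi\in T_r.
\end{aligned}
\end{equation}
We call it \emph{exact} if its minimum is attained and equals $\max_\xi\Phi(M(\xi))$. The next lemma is the usual duality of design theory \cite{Puk}.

\begin{lemma}\label{lem:dual}
If \eqref{eq:sdp} is exact, every optimal $\pi$ vanishes on the support of every optimal design. If $\pi\in T_r$ is replaced by the condition $\pi\ge0$ on $\I$, the resulting problem is always exact.
\end{lemma}

\begin{proof}
Every feasible point and every design satisfy
\[0\le\int\pi/s\,d\xi=y-z-\langle N,M(\xi)\rangle\le y-\Phi(M(\xi)),\]
which gives the first claim. The information matrices form a compact convex set that meets the interior of the domain of $\Phi$. Hence $\Phi$ attains its maximum over this set at some $M^*$, and it has a supergradient $N$ there with $\langle N,M(\xi)-M^*\rangle\le0$ for all $\xi$ \cite[Theorem 27.4]{Roc}. Take $y=\Phi(M^*)$ and $z=y-\langle N,M^*\rangle$. One-point designs show that $\pi\ge0$ on $\I$.
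\end{proof}

Let $\tau_0=1$ and $\tau_j(\cos\vartheta)=\sqrt2\cos j\vartheta$ be the orthonormal Chebyshev polynomials. For $D\ge2$ and independent standard normal variables $\gamma_\alpha$, put
\begin{equation}\label{eq:W}
W(t)=\frac{(D+\frac12)^{-n/2}}{2\sqrt{n\log D}}\sum_{\alpha\in\{0,\dots,D\}^n}\gamma_\alpha\,\tau_{\alpha_1}(t_1)\cdots\tau_{\alpha_n}(t_n).
\end{equation}
Up to scaling, this is the standard Gaussian element of the space of polynomials of degree at most $D$ in each variable, for the inner product of the arcsine measure.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\I$ and its description, and for each $D$ an event $\mathcal E_D$ of probability at least $1-CD^{-c}$, on which $|W|\le1$ on $\I$ and the following holds. Let $(A,s_0)$ be any model and $\eps\in(0,\frac12]$ any number with $d\le D^c$ and $R/\eps\le D^c$. Put
\[s=s_0(1+\eps W),\qquad\text{and let}\qquad r\ge(R/\eps)^CD.\]
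Then for every criterion $\Phi$:
\begin{enumerate}
\item The program \eqref{eq:sdp} is exact. Thus every $\Phi$-optimal design is supported on the zeros of every optimal $\pi$.
\item If $\Phi$ has no maximizer on $\Smp$, every optimal $\pi$ has finitely many zeros in $\I$, all of them interior points.
\end{enumerate}
\end{theorem}

The condition in (2) holds for D-, E-, A- and $\Phi_p$-optimality. In that case $\pi$ almost surely has degree at least $nD$, so for fixed $R/\eps$ the order is optimal up to a constant factor. The blocks then have size $O(D^n)$, proportional to the number of coefficients of $\pi$, just as for $n=1$.

The theorem rests on the following statement, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:psatz}
The constants and events can be chosen so that on $\mathcal E_D$ we have $|W|\le1$ on $\I$ and, for all $s$ and $r$ as in Theorem~\ref{thm:main}, the following holds. If $p$ is a polynomial of degree at most $D^c$ with $0\le p\le s$ on $\I$, then $s-p\in T_r$, and $s-p$ has finitely many zeros in $\I$, all interior.
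\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any optimal solution of the problem with the constraint $\pi\ge0$ on $\I$. Since $\langle N,A\rangle\ge0$ on $\I$, we have $y\ge z$. If $y>z$, apply Theorem~\ref{thm:psatz} to $p=\langle N,A\rangle/(y-z)$. If $y=z$, then $\langle N,M(\xi)\rangle=0$ for a design with nonsingular information matrix, so $N=0$ and $\pi=0\in T_r$. In this case $\Phi\le y$ on $\Smp$ and the value $y$ is attained, which is excluded in (2). Both claims now follow from Lemma~\ref{lem:dual}.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the set of symmetric matrices $M$ such that $M\preccurlyeq M(\xi)$ for some design $\xi$ is semidefinite representable.
\end{corollary}

\begin{proof}
This set is closed and convex and contains $0$. Its polar consists of the $N\succcurlyeq0$ with $\langle N,A\rangle\le s$ on $\I$. By Theorem~\ref{thm:psatz}, the last condition is equivalent to $s-\langle N,A\rangle\in T_r$. Take the polar once more.
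\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[E-, D- and A-optimality]
For the smallest eigenvalue, $\NN$ is given by $N\succcurlyeq0$, $\tr N\ge1$ and $z\ge0$. For a homoscedastic polynomial model, perturbed as in Theorem~\ref{thm:main}, the program reduces to
\[\min\{y\colon N\succcurlyeq0,\ \tr N=1,\ y(1+\eps W)-f^\T Nf\in T_r\}.\]
For $\Phi(M)=(\det M)^{1/m}$, replace the trace condition by $m(\det N)^{1/m}\ge1$. For $\Phi(M)=-\tr M^{-1}$, the set $\NN$ is given by $N\succcurlyeq0$ and $z\ge-2\tr N^{1/2}$. One draw of $W$ and one order $r=\lceil\eps^{-C}D\rceil$ serve all three criteria, and all complete or incomplete polynomial models of degree at most $D^c/2$.
\end{example}

\begin{example}[Returning to the unperturbed model]
Let $M_0(\xi)$ be the information matrix for $s=s_0$. On $\mathcal E_D$ we have $(1-\eps)M(\xi)\preccurlyeq M_0(\xi)\preccurlyeq(1+\eps)M(\xi)$. If $\Phi$ is positively homogeneous, an optimal design for the perturbed model therefore has efficiency at least $(1-\eps)/(1+\eps)$ in the original one.
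\end{example}

\section{Recovering the optimal design}\label{sec:recover}

When $\pi$ has finitely many zeros in $\I$, the weights are found by solving a design problem on that finite set. Papp \cite{Papp} conjectured that for $n=1$ a suitable basis and a suitable representation of $\Phi$ always make $\pi$ nonzero. The classical non-uniqueness of trigonometric designs shows that this is not enough.

\begin{example}
Let $f=(1,t)^\T$ and $\omega=1/(1+t^2)$ on $[-2,2]$. Every information matrix has trace one. For $\frac12\le t\le2$, equal weights on $t$ and $-1/t$ give $M=\frac12I$, so all these designs are D-optimal, in every basis. A polynomial that vanishes on all their supports is zero.
\end{example}

Perturbing the weight removes this degeneracy in every dimension, by Theorem~\ref{thm:main}(2). For a given model the number of zeros is in fact bounded independently of $D$. Let $V$ be the span of the entries of $A$, and let $\nu=\dim V\le m(m+1)/2$.

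\begin{theorem}\label{thm:zeros}
Fix a model and $\eps$ as in Theorem~\ref{thm:main}. Almost surely on $\mathcal E_D$, the following holds for every criterion without a maximizer on $\Smp$ and every optimal $\pi$. The matrices $A(t)$ at the zeros $t\in\I$ of $\pi$ are linearly independent. In particular there are at most $\nu$ zeros, and an optimal design is determined by its information matrix.
\end{theorem}

\begin{proof}
Since $\nu\le(d+1)^n$, we may assume that $2\nu+1\le D$, by decreasing $c$ and taking $\mathcal E_D$ empty for small $D$. Fix $k\le\nu+1$. Let $W$ range over the polynomials of degree at most $D$ in each variable, $p$ over $V$, and $t^1,\dots,t^k$ over distinct interior points of $\I$. Consider the equations
\[h(t^i)=0,\quad\nabla h(t^i)=0\quad(i\le k),\qquad\text{where }h=s_0(1+\eps W)-p.\]
Polynomials of degree $2k-1$ interpolate arbitrary values and gradients at $k$ points. Hence the equations have full rank with respect to $W$ and define a manifold. By Sard's theorem, almost every $W$ is a regular value of the projection from this manifold.

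At a point above a regular value, every direction $\dot W$ extends to a tangent vector $(\dot W,\dot p,\dot t^1,\dots,\dot t^k)$. As $\nabla h(t^i)=0$, differentiating $h(t^i)=0$ gives $\dot p(t^i)=\eps s_0(t^i)\dot W(t^i)$. So $V$ interpolates arbitrary values at the $t^i$, which means that the $A(t^i)$ are independent. In particular $k=\nu+1$ does not occur.

An optimal $\pi$ is a positive multiple of some $h$. Its zeros in $\I$ are interior minima, so they satisfy the equations.
\end{proof}

For example, the D- and A-optimal designs are then unique, since their information matrices are.

\section{Parameter subsystems and nonlinear models}\label{sec:sub}

Because $\mathcal E_D$ does not depend on the model or the criterion, the extensions in \cite{Papp} need no further argument. For a subsystem $K^\T\theta$ with $K$ of full column rank, use the criterion $M\mapsto\max\{\Phi(Y)\colon Y\succcurlyeq0,\ M\succcurlyeq KYK^\T\}$. For a nonlinear rational model, each guessed parameter value gives a model in our sense, and one event covers all guesses for which $d$ and $R/\eps$ are at most $D^c$. Since $A$ need not have rank one, block diagonal matrices also cover maximin and Bayesian criteria over finitely many guesses, with $d$ and $R$ computed from the common denominator.

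\section{The perturbation cannot be omitted}\label{sec:negative}

The next result adapts Scheiderer's obstruction \cite{SchShadows} to designs, through the factorization argument of \cite{GPT}. It covers the homoscedastic case $s=1$.

\begin{proposition}\label{prop:negative}
Let $n\ge2$ and $A=ff^\T$, where $f$ is a basis of the polynomials of degree at most four. There is $\delta>0$ with the following property. Suppose that $s-1$ and its partial derivatives up to order seven are bounded by $\delta$ on $Q$. If $T_r$ is replaced by any semidefinite representable set $\mathcal C$ of polynomials nonnegative on $\I$, then \eqref{eq:sdp} fails to be exact for some linear criterion.
\end{proposition}

\begin{proof}
Write $\mathcal C=\{\pi_x\colon L(x)\succcurlyeq0\}$ with $\pi_x$ and $L$ affine in $x$. We may assume that $L$ is strictly feasible and has a diagonal block equal to $1$. By conic duality, for each $t\in\I$ there is $Y(t)\succcurlyeq0$ with $\pi_x(t)=\langle Y(t),L(x)\rangle$ for all $x$. Choose $Y$ semialgebraic. Then $Y^{1/2}$ is analytic near some interior point $a$ of $\I$. Let $\mathcal H$ be the finite-dimensional space of analytic germs at $a$ spanned by the entries of $Y^{1/2}$, the $f_i$, and $\sqrt s$. Every element of $\mathcal C$ is a sum of squares from $\mathcal H$.

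Put $u=t-a$. Adding a small multiple of $|u|^6$ to the Motzkin form $\tau^4u_1^2+\tau^2u_1^4+u_2^6-3\tau^2u_1^2u_2^2$ and rescaling, we obtain a sextic form with $F(u,\tau)\ge2n|u|^6$ and $F(0,\tau)=0$, such that $F(u,1)$ is not a sum of squares. The polynomial $1+|u|^8$ is interior to the cone of sums of squares of degree eight, since it exceeds $(1+|u|^2)^4/8$ by a sum of squares. Hence so is $1-\kappa^2F(u,0)+|u|^8$ for some small $\kappa>0$. Replace $u$ by $\kappa u$, and let $s_a$ be the Taylor polynomial of $s$ of degree six at $a$. For small $\delta$ and $\tau$ it follows that
\[p_\tau=s_a-\kappa^8F(u,\tau)+\kappa^8|u|^8=\langle N_\tau,A\rangle\quad\text{with }N_\tau\succcurlyeq0.\]
Moreover $s-p_\tau=\kappa^8(F(u,\tau)-|u|^8)+O(\delta|u|^7)$ vanishes at $a$. For small $\delta$ it is nonnegative on $\I$, because $|u|^2\le n$ there. These restrictions on $\delta$ do not depend on $a$.

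The criterion $\langle N_\tau,\cdot\rangle$ thus has optimal value $1$. If the program is exact for it, then $s-p_\tau=\pi+zs+\langle N-N_\tau,A\rangle$ with $\pi\in\mathcal C$, $z\ge0$ and $N\succcurlyeq N_\tau$. This is a sum of squares from $\mathcal H$. Suppose that this holds for all small $\tau>0$.

Choose a basis $h_j$ of $\mathcal H$ whose lowest-order Taylor forms, of degrees $k_j$, are linearly independent. As $\tau\to0$, the functions $\tau^{-k_j}h_j(a+\tau u)$ converge to these forms uniformly on the unit ball, and $\tau^{-6}(s-p_\tau)(a+\tau u)$ converges to $\kappa^8F(u,1)$. Integrating over the ball shows that the positive semidefinite Gram matrices in the rescaled basis stay bounded. A limit point expresses $F(u,1)$ as a sum of squares of polynomials, a contradiction.
\end{proof}

\section{Discussion}

With one factor, Papp's method works for every rational weight. With more factors it cannot, but it works at the optimal order for most weights of high degree, and such weights lie arbitrarily close to any given one in relative error. The reason is that the deep local minima of $W$ are nondegenerate and far apart, yet dense on the scale on which the regression functions vary. Every support point, for every criterion, is confined to one of them.

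The theorem is asymptotic. We have not optimized its constants, and we make no claim about running times for small $D$. It also says nothing about exactness for one particular criterion in an unperturbed model. Two questions remain: how large the exponent $c$ can be, and how smooth a perturbation can be while still serving all criteria.

\appendix

\section{Sum-of-squares certificates of linear degree}

Fix a piece $X$, and for $0<\eta<1$ put $X^\eta=\{t\in Q\colon g_j(t)\ge-\eta\text{ for all }j\}$. We first treat positive polynomials. The proof combines the kernel method of \cite{FF,LS} with step polynomials as in \cite{BM}.

\begin{lemma}\label{lem:positive}
Let $0<\gamma\le\frac12$ and $L,D'\ge1$. Suppose that $\deg f\le D'$, that $\gamma\le f\le1$ on $X^\eta$, and that $|f|\le e^L$ on $Q$. Then $f\in T_r(X)$ for some
\[r\le C\gamma^{-1}\bigl(D'+\eta^{-2}(L+\log(1/\gamma))\bigr).\]
\end{lemma}

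\begin{proof}
Suppose first that $\gamma\le f\le1$ on all of $Q$. Put $t_l=\cos\vartheta_l$, and let $\mathcal J$ be convolution in each angle with the Jackson kernel of order $k$. This kernel is an even nonnegative trigonometric polynomial of degree $O(k)$, with mass one and first absolute moment $O(1/k)$. The operator $\mathcal J$ does not increase degrees. By Bernstein's inequality, $\|\mathcal J-\mathrm{id}\|\le CD'/k$ in the supremum norm on polynomials of degree at most $D'$. For a suitable $k\le CD'/\gamma$, the Neumann series therefore gives $f=\mathcal J\tilde f$ with $\tilde f\ge0$ on $Q$.

Symmetrize the kernel in each angle and evaluate the integral by an exact positive quadrature. This writes $f$ as a nonnegative combination of products of univariate polynomials of degree $O(k)$ that are nonnegative on $[-1,1]$. The Markov--Luk\'acs theorem gives $f\in T_{Ck}(X)$. We call this the cube case. It shows in particular that $1-g_j\in T_C(X)$.

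In general, put $\delta=\gamma e^{-L}/(6J)$. There is a polynomial $\psi$ of degree $O(\eta^{-2}\log(1/\delta))$ with
\[0\le\psi\le1\text{ on }[-1,1],\qquad\psi\le\delta\text{ on }[0,1],\qquad\psi\ge1-\delta\text{ on }[-1,-\eta].\]
Indeed, let $\psi(x)$ be the probability that the average of that many independent signs of mean $x$ is below $-\eta/2$, and use Hoeffding's inequality.

Put $\psi_j=\psi(g_j)$ and $\chi=\prod_j(1-\psi_j)$. By the Markov--Luk\'acs theorem on $[0,1]$, the polynomials $\psi_j$, $1-\psi_j$ and $\delta-\psi_j$ lie in $T_{C\deg\psi}(X)$. Apply the identity $1-\chi=\sum_j\psi_j\prod_{i<j}(1-\psi_i)$ to $\chi$ and to its partial products. It shows that $1-\chi$ and $\sum_j\psi_j-(1-\chi)$ lie in $T_{C\deg\psi}(X)$, and hence so does $J\delta-(1-\chi)$.

The polynomial $F=\chi f+1-\chi$ satisfies $\gamma\le F\le2$ on $Q$, because $\chi\le\delta$ on $Q\setminus X^\eta$. Finally,
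\[f=(F-\gamma/2)+(1-\chi)(f-1+3e^L)+3e^L\bigl(J\delta-(1-\chi)\bigr).\]
After scaling, the cube case applies to $F-\gamma/2$ and to $f-1+3e^L$, which lies between $e^L$ and $4e^L$ on $Q$.
\end{proof}

Now we allow zeros and arbitrarily small local minima. The bound does not depend on their number or their values. The last step of the proof is an explicit form of the order unit argument of \cite{BSS}. From here on, $\eta=D^{-1/4}$. Fix $c_0\in(0,\frac12)$ such that $c_0|\nabla g_j|\le1$ on $Q$ for all $j$.

\begin{proposition}\label{prop:certificate}
Let $D$ be sufficiently large and $2\le B\le D$. Let $t^1,\dots,t^k$, with $k\le D^{1/4}$, be the centers of disjoint balls $U_i\subseteq X$ of radius $c_0\eta$. Put $v_i=D(t-t^i)$ and $\varrho(t)=\min(1,|v_1|,\dots,|v_k|)$. Suppose that $\deg\pi\le(n+1)D$, and that
\begin{enumerate}
\item $|\pi|\le\exp(D^{1/8})$ on $Q$, and $|\partial^\alpha\pi|\le BD^{|\alpha|}$ on $X^\eta$ for $|\alpha|\le3$;
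\item $\nabla\pi(t^i)=0$ and $\nabla^2\pi(t^i)\succcurlyeq(D^2/B)I$ for all $i$;
\item $\pi\ge\varrho^2/B$ on $X^\eta$.
\end{enumerate}
Then $\pi\in T_r(X)$ for some $r\le B^CD$.
\end{proposition}

\begin{proof}
\emph{Step 1: localizing polynomials.} The function
\[\kappa(u)=\frac{\sin((2D+1)\arcsin u)}{(2D+1)u}\]
is an even polynomial of degree $2D$, with $\kappa(0)=1$ and $|\kappa(u)|\le\min(1,1/(D|u|))$ on $[-1,1]$. Put
\[\chi_i=\Bigl(1-\frac{|t-t^i|^2}{4n}\Bigr)^{\lceil D^{3/4}\rceil},\qquad
\varphi_i=\kappa\Bigl(\frac{|t-t^i|}{2\sqrt n}\Bigr)\,\chi_i\prod_{j\ne i}\frac{1-\chi_j}{1-\chi_j(t^i)}.\]
We have $0\le\chi_i\le1$ on $Q$, and $\chi_i\le\exp(-c_0^2D^{1/4}/(4n))$ on $Q\setminus U_i$. So $\varphi_i$ is a polynomial of degree $O(D)$ with $\varphi_i(t^j)=\delta_{ij}$, and
\begin{equation}\label{eq:phi}
|\varphi_i|\le\frac{C}{1+|v_i|}\ \text{ on }Q,\qquad|\varphi_i|\le\exp(-D^{1/5})\ \text{ on }Q\setminus U_i.
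\end{equation}

Let $\Gamma$ be the set of vectors in $\{0,1\}^n$ with one or two nonzero entries. The matrices $ww^\T$, $w\in\Gamma$, form a basis of the symmetric matrices, and $|v|^2\le\sum_w(w^\T v)^2\le2n|v|^2$. Define
\[b_{iw}=(w^\T v_i)^2,\qquad b_{i0}=\pi(t^i)+\frac{v_i^\T\nabla^2\pi(t^i)v_i}{2D^2}-\frac1{4nB}\sum_{w\in\Gamma}b_{iw}.\]
By (2) and (3), all of these are sums of squares. With $l$ ranging over $\Gamma\cup\{0\}$, put
\[\Theta=\sum_i\varphi_i^3,\qquad q=(1-\Theta)^2+\sum_{i,l}\varphi_i^2b_{il}.\]
The balls are disjoint, so \eqref{eq:phi} shows that $\varphi_i$, $\Theta$, $\varphi_i^2b_{i0}$ and $q$ are bounded by $B^C$ on $Q$. By Bernstein's inequality, their derivatives of order $j\le3$ are bounded by $B^CD^j$ on $X$. At each point of $Q$, either $|1-\Theta|\ge\frac12$, or $\varphi_i^3\ge\frac14$ for some $i$. Hence
\begin{equation}\label{eq:q}
q\ge\varrho^2/4\quad\text{on }Q.
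\end{equation}

\emph{Step 2: local identities.} If a polynomial $h$ and its gradient vanish at $t^i$, Taylor's formula gives $h=\sum_wh_wb_{iw}$, where the polynomials $h_w$ are the coordinates of
\[D^{-2}\int_0^1(1-\tau)\,\nabla^2h\bigl(t^i+\tau(t-t^i)\bigr)\,d\tau\]
in the basis $ww^\T$. Apply this to $\pi-b_{i0}$ and to $q-\varphi_i^2b_{i0}$. We obtain
\[\pi=\sum_l\pi_{il}b_{il},\qquad q=\sum_lq_{il}b_{il},\]
with $\pi_{i0}=1$, $q_{i0}=\varphi_i^2$ and $\pi_{iw}(t^i)=1/(4nB)$. On $U_i$ the coefficients are bounded by $B^C$, and their gradients by $B^CD$. On $Q$ they are bounded by $\exp(2D^{1/8})$, by Markov's inequality.

We can therefore choose $\zeta,\varrho_0\in[B^{-C},1]$ such that on the ball $V_i=\{|v_i|\le\varrho_0\}\subseteq U_i$,
\[\pi_{il}-\zeta q_{il}\ge0\ \text{ for all }l,\qquad\varphi_i\ge0,\qquad\Theta\le2.\]
In particular $\pi\ge\zeta q$ on $V_i$.

\emph{Step 3: one global identity.} Multiplying $\pi-\zeta q$ by $1=(1-\Theta)^2+(2-\Theta)\sum_i\varphi_i^3$ gives
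\[\pi=\bigl[\zeta+\pi-\zeta q\bigr](1-\Theta)^2+\sum_{i,l}\bigl[\zeta+(2-\Theta)\varphi_i(\pi_{il}-\zeta q_{il})\bigr]\varphi_i^2b_{il}.\]
Write this as $\pi=\sum_\mu u_\mu\sigma_\mu$, where the $u_\mu$ are the brackets. The $\sigma_\mu$ are sums of squares with $\sum_\mu\sigma_\mu=q$, and all degrees are $O(D)$. The first bracket is at least $\zeta$ on every $V_i$. The bracket with index $(i,l)$ is at least $\zeta$ on $V_i$, and by \eqref{eq:phi} it is within $\zeta/2$ of $\zeta$ on $Q\setminus U_i$. So every $u_\mu$ is at least $\zeta/2$ on $\bigcup_iV_i$, and is bounded by $B^C$ on $X^\eta$.

\emph{Step 4: positive coefficients.} Let $E\in[1,B^C]$ bound $q$ on $Q$. For an integer $K\ge1$ put
\[x=1-q/E,\qquad h=E^{-1}(1+x+\dots+x^{K-1}),\qquad\tilde u_\mu=x^Ku_\mu+h\pi.\]
Since $hq=1-x^K$, we still have $\pi=\sum_\mu\tilde u_\mu\sigma_\mu$. On $Q$ we have $0\le x\le1$ and $1/E\le h\le K$. On $\bigcup_iV_i$,
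\[\tilde u_\mu\ge x^K\zeta/2+\zeta hq\ge\zeta/2.\]
On the rest of $X^\eta$ we have $\varrho\ge\varrho_0$, so (3) and \eqref{eq:q} give
\[\tilde u_\mu\ge\frac{\varrho_0^2}{BE}-B^C\exp\Bigl(-\frac{K\varrho_0^2}{4E}\Bigr).\]
For a suitable $K\le B^C$ it follows that $B^{-C}\le\tilde u_\mu\le B^C$ on $X^\eta$. Moreover $\deg\tilde u_\mu\le B^CD$, and $|\tilde u_\mu|\le\exp(3D^{1/8})$ on $Q$. Since $\eta^{-2}D^{1/8}\le D$, Lemma~\ref{lem:positive} gives $\tilde u_\mu\in T_r(X)$ with $r\le B^CD$. Multiplying by the $\sigma_\mu$ and adding completes the proof.
\end{proof}

\section{The deep minima of the random polynomial}

It is a familiar principle that the extreme excursions of a smooth Gaussian field are isolated and have a nearly deterministic shape; see \cite{AT} for background and for Slepian's inequality. We prove the version that we need. Let $\Omega=[-\frac23,\frac23]^n$.

\begin{lemma}\label{lem:wells}
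There are constants $\beta,\lambda,\Delta,a,b>0$ such that the following hold with probability at least $1-CD^{-\beta}$, where $Z=\{t\in\Omega\colon W(t)\le-\lambda\}$.
\begin{enumerate}
\item[(W1)] $|W|\le C$ on $Q$. On $\Omega$, $|W|\le1$ and $|\partial^\alpha W|\le CD^{|\alpha|}$ for $|\alpha|\le3$.
\item[(W2)] $\nabla^2W\succcurlyeq bD^2I$ at all points of $\Omega$ within distance $2a/D$ of $Z$.
\item[(W3)] Any two points of $Z$ are at distance less than $a/D$ or more than $\eta$.
\item[(W4)] $|g_j|>\eta$ on $Z$ for every $g_j$ of every piece. Every subset of $Z$ with mutual distances above $\eta$ has at most $D^{1/4}$ elements.
\item[(W5)] Every ball of radius $D^{-\beta/(4n)}$ in $\Omega$ contains a point where $W\le-\lambda-2\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $D$ is large. Put $\ell=\sqrt{\log D}$ and $G=2\sqrt n\,\ell\,W$, and regard $G$ as a function of $x_l=(D+\frac12)\arccos t_l$. On $\Omega$ the map $Dt\mapsto x$ is bi-Lipschitz, uniformly in $D$. Summing the cosines in \eqref{eq:W} gives
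\[\mathbb E\,G(x)G(x')=\prod_{l=1}^n\bigl(S(x_l-x_l')+S(x_l+x_l')\bigr),\qquad S(y)=\frac{\sin y}{(2D+1)\sin\frac{y}{2D+1}}.\]
The function $S$ and all its derivatives are bounded by $1$. Also $S(0)=1$, $S'(0)=0$ and $S''(0)=-\frac13+O(D^{-2})$. For points of $\Omega$, the term $S(x_l+x_l')$ and its first two derivatives are $O(1/D)$, and $S(y)=(\sin y)/y+O(1/D)$ at $y=x_l-x_l'$. In particular $G$ has variance $1+O(1/D)$ on $\Omega$, and at most $2^n$ everywhere.

By Bernstein's inequality, every partial derivative of $G$ with respect to $x$ is bounded by $\sup|G|$. So this supremum is at most twice the maximum over a grid of $O(D^n)$ points. Hence, on an event $\mathcal F$ of probability at least $1-1/D$, the function $G$ and all its partial derivatives are bounded by $C\ell$.

We shall use one estimate repeatedly. Let $Y$ be a centered Gaussian process of variance at most $v+O(1/D)$ that is $O(\ell)$-Lipschitz on $\mathcal F$. Suppose its parameter set is covered by $O(D^\kappa)$ unit balls in a space of fixed dimension. A net of mesh $1/\ell$ has $D^{\kappa+o(1)}$ points and, on $\mathcal F$, determines $\sup Y$ up to $O(1)$. So for fixed $y,v>0$,
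\begin{equation}\label{eq:tail}
\mathbb P\bigl(\mathcal F,\ \sup Y\ge y\ell\bigr)\le D^{\kappa-y^2/(2v)+o(1)}.
\end{equation}

For $0<\beta\le\frac12$ put $u=\sqrt{2(n-\beta)}\ge1$ and $\lambda=u/(2\sqrt n)$, so that $Z=\{G\le-u\ell\}$. Each exponent found in the proofs of (W1)--(W4) is continuous in $\beta$ and negative at $\beta=0$. We fix $\beta$ so small that all of them are below $-2\beta$.

\emph{(W1).} Apply \eqref{eq:tail} to $\pm G$ with $\kappa=n$, $v=1$ and $y^2=4n$. The exponent is $-n$. The other bounds hold on $\mathcal F$ by the chain rule.

\emph{(W2).} For a unit vector $w$, the variable $\partial_w^2G+G/3$ has variance at most a constant $C_1$, and its covariance with $G$ is $O(1/D)$. Fix $\mu>0$ with $(1+\mu/6)^2>v:=1+C_1\mu^2$, and put
\[Y(x,w)=-G-\mu(\partial_w^2G+G/3).\]
If $G\le-u\ell$ and $\partial_w^2G\le u\ell/6$, then $Y\ge(1+\mu/6)u\ell$. The exponent in \eqref{eq:tail} is $n-(n-\beta)(1+\mu/6)^2/v$. Outside this event $\nabla_x^2G\succcurlyeq(\ell/6)I$ on $Z$, and the chain rule gives $\nabla^2W\succcurlyeq(D^2/(12\sqrt n)-CD)I$ there. The bound on third derivatives now gives (W2), with $a$ and $b$ independent of $\beta$.

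\emph{(W3).} Take $Y=-(G(x)+G(x'))/2$, which is at least $u\ell$ when both points lie in $Z$. If $|t-t'|\ge a/D$, the covariance of $G(x)$ and $G(x')$ is at most a constant $\rho_0<1$ that depends only on $a$ and $n$. For such pairs with $|x-x'|_\infty\le10$ we have $\kappa=n$, and the exponent is $n-2(n-\beta)/(1+\rho_0)$. For pairs with $|x-x'|_\infty>10$ and $|t-t'|\le\eta$, the covariance is at most $\frac1{10}+O(1/D)$ and $\kappa=\frac74n$. The exponent is then $\frac74n-\frac{20}{11}(n-\beta)$.

\emph{(W4).} A constant $g_j$ needs no argument. Otherwise, the $(1/D)$-neighborhood of $\{t\in\Omega\colon|g_j|\le\eta\}$ lies in $\{t\in Q\colon|g_j|\le2\eta\}$. By the Remez inequality this set has volume at most $C\eta^{1/\deg g_j}$. So \eqref{eq:tail} applies to $-G$ with $\kappa=n-1/(4\deg g_j)$, and the exponent is $\beta-1/(4\deg g_j)$.

On $\mathcal F$, points of $Z$ at mutual distances above $\eta$ give distinct net points with $G\le-u\ell+O(1)$. The expected number of such net points is at most $D^{\beta+o(1)}$. Their number exceeds $D^{1/4}$ with probability at most $D^{\beta-1/4+o(1)}$.

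\emph{(W5).} Put $u_1=\sqrt{2(n-\beta/2)}$ and $\Delta=(u_1-u)/(4\sqrt n)$. We need a point with $G\le-u_1\ell$ in each ball. Each ball contains a member of a fixed family of at most $D^n$ cubes, and each of these cubes contains at least $D^{n-\beta/4}/C$ points at which $\sin x_1=\dots=\sin x_n=0$. The values of $G$ at two distinct such points have correlation at most $\rho=C/D$.

By Slepian's inequality, the probability that the normalized values in a cube all exceed $-u_1\ell-1$ is at most the corresponding probability for the variables $\sqrt{1-\rho}\,Y_i+\sqrt\rho\,Y_0$, where $Y_0,Y_1,\dots$ are independent standard normal. This is at most
\[\mathbb P\bigl(\sqrt\rho\,|Y_0|>1\bigr)+\bigl(1-D^{-n+\beta/2-o(1)}\bigr)^{D^{n-\beta/4}/C}\le\exp(-D^{\beta/5}).\]
A union bound over the cubes finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:psatz}}\label{app:main}

We use two facts about $\I$. First, a compact subanalytic set that is the closure of its interior satisfies a Markov inequality \cite{PP}: if $\deg h\le d$, then $\max_\I|\nabla h|\le Cd^C\max_\I|h|$. Iterating this and summing the Taylor series gives, for $|\alpha|\le3$,
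\begin{equation}\label{eq:markov}
|\partial^\alpha h(t)|\le(Cd^C)^{|\alpha|}\exp\bigl(Cd^C\dist(t,\I)\bigr)\max_\I|h|.
\end{equation}

Second, there is $\mu>0$ such that for all small $\rho$, every point of $X^\rho$ is within $C\rho^\mu$ of $X$, and every point of $\I$ is within $C\rho^\mu$ of a ball of radius $\rho$ contained in $\I$. In each case the largest such distance is a semialgebraic function of $\rho$ that tends to $0$ by compactness, so it is bounded by a power of $\rho$.

Let $\mathcal E_D$ be the event of Lemma~\ref{lem:wells} for large $D$, and the empty event for the finitely many other $D$. Fix a piece $X$. By (W5) and the second fact, there is a constant $c_1\in(0,1)$ such that every point of $X^\eta$ is within $D^{-c_1}$ of the set
\[Z_1=\{t\in\I\colon W(t)\le-\lambda-2\Delta\}.\]
In particular $X^\eta\subseteq\Omega$.

Let $s_0$, $\eps$ and $p$ be as in the theorem, and put $\pi=s-p$. On $\I$ we have $0\le p\le2R$. Choose $c\le\min(\beta,c_1/4)$ small enough. Then \eqref{eq:markov} shows that on the $D^{-c_1}$-neighborhood of $\I$ the derivatives of $s_0$ and $p$ of orders one to three are bounded by $D^{c_1/2}$. Hence $\frac12\le s_0\le2R$ and $|p|\le3R$ there. With (W1), it also shows that $|\pi|\le\exp(D^{1/8})$ on $Q$. By (W1) and the product rule, on $X^\eta$,
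\begin{equation}\label{eq:derivs}
|\partial^\alpha\pi|\le CRD^{|\alpha|}\quad(|\alpha|\le3),\qquad\nabla^2\pi=\eps s_0\nabla^2W+O(D^{3/2}).
\end{equation}

\emph{The polynomial $\pi$ is small only on $Z$.} Put $F=s_0(1-\eps\lambda-2\eps\Delta)-p$. On $Z_1$ we have $F\ge\pi\ge0$. The derivative bounds and $\eps\ge D^{-c_1/4}$ give $F\ge-CD^{-c_1/2}\ge-\eps\Delta/2$ on $X^\eta$. Therefore
\begin{equation}\label{eq:off}
\pi\ge F+2\eps\Delta s_0\ge\eps\Delta/2\qquad\text{on }X^\eta\setminus Z.
\end{equation}

\emph{The behavior of $\pi$ on $Z$.} By (W4), the ball of radius $c_0\eta$ about any point of $Z\cap X^\eta$ lies in $X$. By (W3), being at distance less than $a/D$ is an equivalence relation on $Z$. Different classes are more than $\eta$ apart, so by (W4) there are at most $D^{1/4}$ of them.

Consider a class that contains a point $t'\in X^\eta$ with $\pi(t')<\eps\Delta/2$. The closed ball of radius $2a/D$ about $t'$ lies in $X$ and contains the class. On this ball $\nabla^2\pi\succcurlyeq\frac14\eps bD^2I$, by (W2) and \eqref{eq:derivs}. By \eqref{eq:off}, the minimizer $t^i$ of $\pi$ on the ball lies in $Z$, and hence within $a/D$ of $t'$. So it is an interior minimizer, and $\nabla\pi(t^i)=0$. Since $\pi(t^i)\ge0$, strong convexity gives
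\[\pi(t)\ge\tfrac18\eps bD^2|t-t^i|^2\]
throughout the class.

Let $t^1,\dots,t^k$ be the points obtained from all such classes. At every point of $X^\eta$ outside these classes, $\pi\ge\eps\Delta/2$. Thus the hypotheses of Proposition~\ref{prop:certificate} hold with $B=CR/\eps$. Since $R/\eps\ge2$, we get $\pi\in T_r(X)$ whenever $r\ge(R/\eps)^CD$. The zeros of $\pi$ in $X$ are among the $t^i$, which are interior points of $X$. This holds for each of the finitely many pieces, and the theorem follows. \qed

\end{document}
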